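\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\An}{\mathit{An}}

\title{Identifying Markov Equivalence Classes from Small Marginals:\\
The Threshold for Generic Discrete Models of Bounded In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
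\maketitle

\begin{abstract}
An independence test with $k$ conditioning variables reads a marginal of $k+2$ variables, and such tests determine a causal graph only up to $k$-Markov equivalence. We show that the same marginals can contain much more. Consider causal DAGs on $n\geq d+2$ variables, with no hidden variables, in-degree at most $d$, and generic conditional probability tables. For binary variables, we prove that the marginals of $r$ variables determine the Markov equivalence class of every such DAG if and only if
$\sum_{j>r}\binom{d+2}{j}<2^d$.
The least such $r$ is $d/2+\Theta(\sqrt d)$ and does not depend on $n$. In comparison, independence tests need $d+2$ variables in the worst case, and likelihood scores read $d+1$. For variables with $q$ states each, the least $r$ is $(1-1/q)d+O(\sqrt{d\log q})$. The proof recovers the graph from linear symmetries of the variety of its marginals. It gives an estimator that is consistent for almost all parameters, but the estimator uses exhaustive search and we prove no convergence rate.
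\end{abstract}

\section{Introduction}
A causal discovery algorithm rarely uses the full joint distribution. It looks at a few variables at a time, because large contingency tables are hard to estimate, and because the data may only be available as small tables. This raises a basic question: how many variables must be seen together before the causal graph is determined?

For constraint-based methods~\cite{sgs}, the answer is well understood. Spirtes~\cite{spirtes} showed that the FCI algorithm stays sound when conditioning sets are limited to size $k$. Wien\"obst and Li\'skiewicz~\cite{wl} represented the DAGs that fit the independences of order at most $k$. Kocaoglu~\cite{kocaoglu} called such DAGs $k$-Markov equivalent, characterized them through their $k$-closure graphs, and gave the sound algorithm $k$-PC. Kook and Mogensen~\cite{km} find a member of the correct class by integer programming. When nodes have up to $d$ parents, recovering the ordinary Markov equivalence class in this way can require $k=d$, that is, tables of $d+2$ variables.

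Score-based methods save one variable, since the likelihood only involves each node together with its parents~\cite{chickering02,chickering20}. For $d=1$ this is the Chow--Liu algorithm~\cite{chowliu}. Recent work on discovery from batched marginal tables also proceeds by reconstructing moments of $d+1$ variables~\cite{batched}. We know of no general guarantee for discrete models that goes below $d+1$. That size looks like a natural barrier: with smaller marginals a node is never seen with all its parents, and its probability table need not be determined.

Independence statements, however, are not the only constraints that a graph puts on its marginals. This is familiar for hidden variables~\cite{vp}, and comparing models through all their polynomial constraints is standard in algebraic statistics~\cite{gss,sullivant}. We apply this view to the collection of all marginals of a fixed size.

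In this paper, we show that the barrier is not real, and we locate the true threshold. We assume that all variables are observed, that each has $q$ states, that the in-degree is at most $d$, and that the probability tables lie outside a set of measure zero. For binary variables, the smallest sufficient marginal size is exactly the upper quartile of a binomial distribution with $d+2$ fair trials (Table~\ref{tab}). For general $q$, we determine it up to $O(\sqrt{d\log q})$. Above the threshold, the true equivalence class is distinguished from every other one, including those of larger in-degree. Below it, no method succeeds for almost all parameters.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Marginal size $r$ & 2&3&4&5&6&7&8\\
\midrule
Independence tests & 0&1&2&3&4&5&6\\
Likelihood scores & 1&2&3&4&5&6&7\\
This paper (optimal) & 1&3&5&6&8&10&12\\
\bottomrule
\end{tabular}
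\caption{Largest in-degree handled with marginals of $r$ binary variables, for generic parameters.}
\label{tab}
\end{table}

\section{Background}
Let $D$ be a DAG on a set $V$ of $n$ variables, each with values in $\ZZ_q$, where $q\geq2$. We write $\Pa(v)$ for the parents of $v$, and $\An(A)$ for the ancestors of $A$, including $A$. The \emph{in-degree} of $D$ is $\max_v|\Pa(v)|$. We use the same letter for a node and its value. Throughout, $d\geq1$ and $r\geq2$.

\begin{definition}[\cite{kocaoglu}]
Two DAGs are \emph{$k$-Markov equivalent} if they agree on every d-separation of two nodes by at most $k$ others. They are \emph{Markov equivalent} if this holds for all $k$.
\end{definition}

\begin{theorem}[\cite{vp,chickering95}]
\label{thm:classical}
Markov equivalence holds exactly when the skeletons and the unshielded colliders agree. Equivalent DAGs have the same distributions. Reversing a \emph{covered} edge, that is, an edge $u\to v$ with $\Pa(v)=\Pa(u)\cup\{u\}$, gives an equivalent DAG.
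\end{theorem}

The parameter vector $\theta$ of $D$ lists the entries $P(v=j\mid \Pa(v)=\pi)$ with $j\neq0$. The joint law $P_\theta$ and its expectation $\EE_\theta$ are polynomial in $\theta$. They therefore make sense for complex $\theta$, which we use inside proofs.

\begin{definition}
A parameter vector is \emph{generic} if its coordinates are algebraically independent over $\QQ$.
\end{definition}

Tables drawn uniformly from the simplex, as in the experiments of~\cite{kocaoglu}, are generic with probability one. A matrix of rational functions of $\theta$ over $\QQ$ has the same rank at all generic points. We also use the following standard facts~\cite{sullivant}. The Zariski closure of the image of a polynomial map with rational coefficients is irreducible and is defined by rational polynomials. Its dimension is the rank of the Jacobian at a generic point, and its proper subvarieties have smaller dimension.

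For $A\subseteq V$, let $F(A)$ be the space of complex functions of the variables in $A$. Let $L_j(A)$ be the span of the functions that depend on at most $j$ of them, with $L_{-1}(A)=0$. If $|A|=m$, the codimension of $L_j(A)$ in $F(A)$ is
\[
t_j(m)=\sum_{i>j}\binom mi(q-1)^i=q^m\Pr[\operatorname{Bin}(m,1-1/q)>j].
\]
The \emph{$r$-marginals} of a distribution are its marginals on all sets of at most $r$ variables. Knowing them is the same as knowing the expectation of every $h\in L_r(V)$.

\section{Equivalence of Causal Graphs with Small Marginals}
We start with two examples. In the chain $a\to s\to b$, the only independence statement involves all three variables. Yet it implies
\begin{equation}
\label{eq:chain}
P(a,b)=\sum_sP(a,s)P(s,b)/P(s),
\end{equation}
which involves only pairs. Next, take five binary variables, two of which are independent given the other three. This model has $23$ parameters, whereas the $3$-marginals have $25$ degrees of freedom. So a statement about five variables constrains the triples.

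Counting shows that constraints exist. It does not show that different graphs have different constraints, and that is the main difficulty. Two graphs can have models of the same dimension, and their common marginals can come from different joint distributions.

\begin{definition}
For $U\subseteq V$, let $\mu_U(\theta)$ be the restriction of the functional $\EE_\theta$ to $L_r(U)$. The \emph{marginal variety} $\VV_U(D)$ is the Zariski closure of the image of $\mu_U$. We omit $U$ when $U=V$. Two DAGs $D_1,D_2$ are \emph{$r$-marginally equivalent} if $\VV(D_1)=\VV(D_2)$.
\end{definition}

In words, their $r$-marginals obey the same polynomial equations. Projection then gives $\VV_U(D_1)=\VV_U(D_2)$ for all $U$. Positive tables are Zariski dense, so Markov equivalent DAGs are $r$-marginally equivalent. In turn, $r$-marginal equivalence implies $(r-2)$-Markov equivalence, because almost all distributions of a DAG are faithful to it~\cite{meek}.

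\begin{definition}
We call $r$ \emph{adequate} for $d$ if
\[
\text{(A1)}\quad r\geq\lfloor(1-1/q)d\rfloor+2,
\qquad\qquad
\text{(A2)}\quad t_{r-1}(d+1)+t_r(d+1)<q^d.
\]
\end{definition}

Both inequalities persist when $d$ is replaced by any $k$ with $0\leq k\leq d$, since binomial tails grow with the number of trials. For $q=2$, symmetry of the binomial coefficients and the bound $\binom mi\leq2^{m-1}$ give
\begin{equation}
\label{eq:quarter}
t_j(m)\geq2^m/4\qquad\text{whenever }m\geq\max(2j,1).
\end{equation}
By Pascal's rule, (A2) then reads $t_r(d+2)<2^d$. By \eqref{eq:quarter} this forces $d\leq2r-3$, which is (A1). So for binary variables, adequacy is the single inequality in the abstract.

\subsection{Shift Symmetries}
We do not compute the equations of $\VV(D)$. We instead read the graph from linear maps that preserve this variety.

Let $w,c\in U$ be distinct, and let $\varphi,\psi:\ZZ_q\to\CC$ satisfy $\sum_j\psi(j)=0$. Put $\partial_wh=\sum_j\psi(j)\,h|_{w=j}$. The map $h\mapsto\varphi(c)\partial_wh$ preserves $L_r(U)$. Indeed, it kills a function that does not involve $w$, and otherwise it trades $w$ for $c$.

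\begin{definition}
A \emph{$(w,c)$-shift} sends a functional $m$ on $L_r(U)$ to the functional $h\mapsto m(h+\varphi(c)\partial_wh)$. A set is \emph{$(w,c)$-invariant} if all these shifts map it into itself. It is \emph{$(w,\emptyset)$-invariant} if the shifts with constant $\varphi$, for which $c$ plays no role, do so.
\end{definition}

\begin{lemma}
\label{lem:invariant}
Suppose $w\in U$, and $U$ contains no proper descendant of $w$. Then $\VV_U(D)$ is $(w,\emptyset)$-invariant, and it is $(w,c)$-invariant for every $c\in\Pa(w)\cap U$.
\end{lemma}
\begin{proof}
Add $\varphi(c)\psi(w)$ to the table of $w$. The table still sums to one, and the law of the non-descendants of $w$ is unchanged. For $h\in F(U)$, the expectation of $h$ increases by $\EE_\theta[\varphi(c)\partial_wh]$. So the shift preserves the image of $\mu_U$, and hence its closure.
\end{proof}

Thus edges create symmetries. Our main technical result says that missing edges destroy them, even when the corresponding independence statement is too large to test.

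\begin{proposition}
\label{prop:break}
Let $r$ be adequate for $d$. In any DAG $D$, let $v$ be a node whose parent set $S$ has size at most $d$. Let $a\notin S\cup\{v\}$ be a non-descendant of $v$, and let $U\supseteq S\cup\{a,v\}$. Then $\VV_U(D)$ is
\begin{enumerate}
\item neither $(v,a)$-invariant nor $(a,v)$-invariant;
\item not $(w,\emptyset)$-invariant, if $w\in S$ is adjacent to $a$;
\item neither $(v,c)$-invariant nor $(a,c)$-invariant, if $c\in U$ is a common child of $a$ and $v$, or a descendant of a common child.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof Sketch]
For binary variables, consider $h=g(S)\,(a-\EE[a\mid S])\,(v-\EE[v\mid S])$. Its expectation does not move, to first order, within the model. For $g=1$ this is the residual product of Shah and Peters~\cite{shahpeters}, and it corresponds to \eqref{eq:chain}. Condition (A2) allows a weight $g$ that cancels all terms of $h$ involving more than $r$ variables. It remains to show that some such $h$ does move under the shift. We build a special complex parameter point at which this can be computed, and use matroid union to show that it survives perturbation to a generic point. The full proof is in Section~\ref{app:break}.
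\end{proof}

\subsection{$r$-Marginal Equivalence}
We can now characterize $r$-marginal equivalence above the threshold.

\begin{theorem}
\label{thm:main}
Let $r$ be adequate for $d$. Let $D_1$ have in-degree at most $d$, and let $D_2$ be any DAG on the same nodes. Then $D_1$ and $D_2$ are $r$-marginally equivalent if and only if they are Markov equivalent.
\end{theorem}
\begin{proof}[Proof Sketch]
A sink of $D_2$ gives symmetries of the common variety. By Proposition~\ref{prop:break}, these force the same node to become a sink of $D_1$, with the same parents, after some covered edge reversals. We delete it and repeat. The full proof is in Section~\ref{app:main}.
\end{proof}

The gain over $k$-Markov equivalence can be complete. Take any binary DAG of in-degree at most two. Add three pairwise adjacent nodes, and make them parents of all the old nodes. Now no pair is d-separated by two or fewer nodes. All these DAGs are therefore $2$-Markov equivalent to a complete graph, and $k$-PC with $k=2$ removes no edge. By Theorem~\ref{thm:main}, the $4$-marginals that it reads distinguish all their Markov equivalence classes.

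The next theorem is the converse. A \emph{decoder} is any function from $r$-marginals to Markov equivalence classes. It \emph{recovers} $D$ if it returns the class of $D$ for almost all probability tables of $D$.

\begin{theorem}
\label{thm:lower}
Let $n\geq d+2$. Suppose that either
\[
\text{(i)}\quad q=2\ \text{ and }\ t_r(d+2)\geq2^d,
\qquad\text{or}\qquad
\text{(ii)}\quad q^d-t_{r-1}(d)\leq q^{d-1}.
\]
Then there are two $r$-marginally equivalent DAGs of in-degree $d$, with different skeletons, such that no decoder recovers both.
\end{theorem}

The proof is in Section~\ref{app:lower}. Since decoders are unrestricted, inequality constraints cannot lower the threshold either.

\section{Learning Essential Graphs from Small Marginals}
A complete DAG fits the marginals of every distribution, so a learner needs a notion of simplicity. Algorithm~\ref{alg} uses the dimension of the marginal variety. Its input is the empirical table of each set of at most $r$ variables, computed from $N$ independent draws. Different tables may use the same draws or different ones. The algorithm is not given $d$.

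\begin{algorithm}[h]
\caption{Minimum Marginal Dimension}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Empirical $r$-marginals, sample size $N$.
\STATE \textbf{Step 1:} Keep each DAG for which some probability tables reproduce every input cell to within $N^{-1/4}$.
\STATE \textbf{Step 2:} For each kept DAG $D'$, compute $\dim\VV(D')$ as the generic rank of the Jacobian of its map $\mu$.
\STATE \textbf{Output:} The essential graph (Markov equivalence class) of a kept DAG of least dimension, if any is kept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:learn}
Let $r$ be adequate for $d$. Suppose the data come from a DAG $D$ of in-degree at most $d$, with no hidden variables and with generic probability tables. Then Algorithm~\ref{alg} returns the essential graph of $D$ with probability tending to one as $N\to\infty$. With exact marginals and tolerance zero, it is a decoder that recovers every such $D$.
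\end{theorem}
\begin{proof}
Suppose $D'$ reproduces the exact marginals $\mu(\theta)$. A rational polynomial that vanishes on $\VV(D')$ then vanishes at $\mu(\theta)$. Since $\theta$ is generic, it vanishes on all of $\VV(D)$. Hence $\VV(D)\subseteq\VV(D')$. By irreducibility, $\dim\VV(D')\geq\dim\VV(D)$, with equality only if the varieties coincide. Theorem~\ref{thm:main} now proves the claim for exact marginals.

By Hoeffding's inequality, with probability tending to one all input cells are within $N^{-1/4}$ of their true values. On this event $D$ is kept. The marginals attainable by any DAG form a compact set. So for large $N$, each of the finitely many DAGs that cannot reproduce $\mu(\theta)$ is discarded on this event.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Fix $n\geq d+2$. Let $r^*$ be the least $r\geq2$ for which one decoder recovers all DAGs of in-degree at most $d$. For binary variables,
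\[
r^*=\min\Big\{r:\sum_{j>r}\binom{d+2}{j}<2^d\Big\}=\frac d2+\gamma\sqrt d+O(1),
\]
where $\gamma\approx0.337$ is half the upper quartile of the standard normal distribution. For every $q\geq2$,
\[
\big|r^*-(1-1/q)d\big|\leq\sqrt{\tfrac12(d+1)\ln(2q)}+2.
\]
\end{corollary}
\begin{proof}
The exact binary value follows from Theorems~\ref{thm:learn} and~\ref{thm:lower}(i). Its expansion follows from the Berry--Esseen theorem.

For general $q$, suppose $r>(1-1/q)(d+1)+\sqrt{(d+1)\ln(2q)/2}$. The square root exceeds one, so (A1) holds. Hoeffding's inequality gives $t_r(d+1)\leq t_{r-1}(d+1)<q^d/2$, so (A2) holds. In the other direction, Hoeffding's inequality gives condition (ii) of Theorem~\ref{thm:lower} whenever $r-1\leq(1-1/q)d-\sqrt{(d\ln q)/2}$.
\end{proof}

\textbf{Computational Complexity.} Algorithm~\ref{alg} enumerates all DAGs and solves a polynomial feasibility problem for each. It shows that the information is present in the marginals, but it is not a practical replacement for $k$-PC.

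\section{Discussion}
Our guarantees hold for almost all parameters. We do not claim that faithfulness alone suffices. We also give no bound on the distance between competing models, so we do not claim that smaller marginals reduce the sample size needed. The threshold is a worst case over DAGs of in-degree at most $d$, and a particular DAG may need less.

We assume acyclicity, no hidden variables, and a common number of states. For $q\geq3$, the second-order term of the threshold remains open. It also remains open to describe $r$-marginal equivalence when both graphs have in-degree above the threshold.

\section{Conclusion}
The $k$-Markov equivalence class describes what independence tests extract from marginals of $k+2$ variables. For generic discrete models, those marginals can determine more. In the binary case, they determine the essential graph up to in-degree $2k-O(\sqrt k)$, and the exact limit is given by one binomial inequality.

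\appendix
\section{Proofs}
The first two subsections prepare the proof of Proposition~\ref{prop:break}. We write $\one_X$ for the indicator of a set or a point $X$, and $\hat v$ for the indicator of the event $v=1$.

\subsection{Balanced Subspaces}
Let $E$ be a finite set and $W\subseteq\CC^E$ a subspace. For $X\subseteq E$, let $\rk_W(X)$ be the dimension of the restriction of $W$ to $X$. This is the rank function of a matroid. A set $X$ is independent exactly when elements of $W$ can take arbitrary values on $X$. We call $W$ \emph{balanced} if
\[
\rk_W(X)\geq|X|\dim W/|E|\qquad\text{for all }X\subseteq E.
\]
If $\rk_W$ is invariant under a transitive group of permutations of $E$, then $W$ is balanced. This is a standard averaging argument: the image of a basis under a random group element meets $X$ in an independent set of expected size $|X|\dim W/|E|$. In particular, each $L_j(A)$ is balanced, being invariant under translations of $\ZZ_q^A$.

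We use the matroid union theorem of Edmonds and Nash-Williams~\cite[Chapter 42]{schrijver}. For matroids on $E$ with rank functions $\rk_0,\dots,\rk_m$, the largest total size of disjoint sets $I_0,\dots,I_m$, each independent in its own matroid, is
\begin{equation}
\label{eq:union}
\min_{X\subseteq E}\Big(|E\setminus X|+\sum_i\rk_i(X)\Big).
\end{equation}
Part 1 below is the classical link between this theorem and generic diagonal scalings.

\begin{lemma}
\label{lem:balanced}
Let $W_0,\dots,W_m\subseteq\CC^E$ be balanced. For $\beta_1,\dots,\beta_m\in\CC^E$, define $\Psi_\beta:\bigoplus_iW_i\to\CC^E$ by $\Psi_\beta(g_0,\dots,g_m)=g_0+\sum_{i\geq1}\beta_ig_i$, with pointwise products.
\begin{enumerate}
\item For $\beta$ outside a proper algebraic set, $\Psi_\beta$ has rank $\min(|E|,\sum_i\dim W_i)$.
\item Suppose $m=1$ and $\dim W_0+\dim W_1>|E|$. For every nonzero functional $\omega$ on $W_1$, there are $\beta$ and $g\in W_1$ such that $\Psi_\beta$ is onto, $\beta g=0$, and $\omega(g)\neq0$.
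\end{enumerate}
\end{lemma}
\begin{proof}
Given disjoint independent sets $I_i$, put $\beta_i=\one_{I_i}$ for $i\geq1$. Then $\Psi_\beta$ attains arbitrary values on $\bigcup_iI_i$: first choose $g_0$ to match on $I_0$, and then each $g_i$ to match on $I_i$.

1. By balance, \eqref{eq:union} is at least $\min(|E|,\sum_i\dim W_i)$. So this rank, the largest possible, is attained at one $\beta$. It is therefore attained outside a proper algebraic set.

2. Add an element $*$ to $E$. Represent it by $\omega$ in the matroid of $W_1$, and by zero in that of $W_0$. Balance gives $\rk_0(X)+\rk_1(X)\geq|X|+1$ for every nonempty $X\subseteq E$. Also $\rk_1(\{*\})=1$. So $\rk_0(Y)+\rk_1(Y)\geq|Y|$ for all $Y\subseteq E\cup\{*\}$. By \eqref{eq:union}, $E\cup\{*\}$ splits into independent sets $I_0,I_1$, and necessarily $*\in I_1$. Take $\beta=\one_{I_1\setminus\{*\}}$. Then $\Psi_\beta$ is onto. By independence of $I_1$, some $g\in W_1$ vanishes on $I_1\setminus\{*\}$ and has $\omega(g)=1$.
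\end{proof}

We will twice use the following \emph{continuity of kernels}. Suppose a linear map depends continuously on a parameter and is onto at one point. Then every kernel vector at that point extends to a continuous choice of kernel vectors on a neighborhood. To see this, solve for the coordinates of an invertible maximal minor.

\subsection{A Special Parameter Point}
Let $\zeta=e^{2\pi i/q}$. A \emph{channel} is a complex matrix whose columns sum to one. Put $\tau^\circ=(1,2,\dots,2^{q-1})$. For $\tau$ near $\tau^\circ$ and $x,z\in\ZZ_q$, define
\[
Z_\tau(z)=\sum_x\tau_x\zeta^{xz},\qquad M_\tau(x\mid z)=\tau_x\zeta^{xz}/Z_\tau(z).
\]
Here $Z_{\tau^\circ}(z)=(2^q-1)/(2\zeta^z-1)\neq0$. The channel $M_\tau$ is a Fourier matrix with rescaled rows and columns. So it is invertible and has no zero entry.

The next lemma makes $a$ depend on the relevant part of $S$ only through its sum, while that part is almost constant.

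\begin{lemma}
\label{lem:sum}
Let $D$ be any DAG, $S\subseteq V$ and $a\notin S$. There is a set $B\subseteq S$, containing all nodes of $S$ adjacent to $a$, with the following properties.
\begin{enumerate}
\item For all $\theta$, the law $P_\theta(s,a)$ is a function of $(s_B,a)$ times a function of $s$.
\item There are complex parameters with $P_\theta(s_B,a)=R(s_B)\,M_\tau(a\mid\sum_{b\in B}s_b)$, where $R$ is nowhere zero and $(R,\tau)$ is arbitrarily close to $(\one_0,\tau^\circ)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $V=\An(S\cup\{a\})$. Call the nodes outside $S$ \emph{free}.

\textbf{Choosing a tree.} Select one outgoing edge at each free node other than $a$. These edges form a forest, because an undirected cycle in a DAG has a node with two outgoing edges. Extend it to a maximal forest among the edges whose tails are free. Let $K$ be the component of $a$, and let $B=S\cap(K\cup\Pa(K))$.

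By maximality, an edge with a free tail has both ends in $K$ or neither. So $B$ contains all neighbors of $a$ in $S$. Moreover, the tables of nodes in $K$ involve only $B$ and free nodes of $K$, and no other table involves a free node of $K$. Summing out the free nodes other than $a$ gives part 1.

For each node of $B\setminus K$, add one edge from it into $K$. This gives a tree $T$ on $K\cup B$, which we root at $a$. Each free node of $T$ other than $a$ has an outgoing edge in $T$. Each node of $B$ either has no outgoing edge in $T$, or is a leaf with one outgoing edge. Let each table in $T$ depend only on the parents in $T$, and let the other nodes be uniform.

For $x\neq a$, let $y$ denote the next node on the way to the root. Call $x$ \emph{downward} if the edge is $y\to x$, and \emph{upward} otherwise. The root is upward. Let $B_x$ be the part of $B$ in the subtree of $x$, and let $z_x$ be the sum of its values. For $0<\lambda\leq1$, put
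\[
\pi_\lambda(z)=\lambda\one_0(z)+\frac{1-\lambda}{q},\qquad
e_\lambda(y,z)=\begin{cases}1&y=0,\\ \zeta^{yz}/\lambda&y\neq0,\end{cases}\qquad
N_\lambda(z\mid y)=\pi_\lambda(z)e_\lambda(y,z).
\]
Then $N_\lambda$ is a channel, invertible for $\lambda<1$. Also $e_\lambda(y,z)e_{\lambda'}(y,z')=e_{\lambda\lambda'}(y,z+z')$.

\textbf{Claim.} \emph{The tables in the subtree of $x$ can be chosen so that the following hold, with $R$ nowhere zero and arbitrarily close to $\one_0$.
\begin{itemize}
\item If $x$ is upward, the law of $(s_{B_x},x)$ is $R(s_{B_x})M(x\mid z_x)$ for an invertible channel $M$. If $x$ is also free, then $M=M_\tau$ with $\tau$ arbitrarily close to $\tau^\circ$.
\item If $x$ is downward, the law of $s_{B_x}$ given $y$ is $R(s_{B_x})e_\lambda(y,z_x)$, with $\lambda<1$ arbitrarily close to $1$.
\end{itemize}}

The claim at the root is part 2. We prove it by induction from the leaves. Apply it to the successors of $x$ in the rooted tree. For the upward successors, let $R'$ be the product of their functions $R$, and $z'$ the total of their sums. Define $R''$ and $z''$ likewise for the downward successors, and let $\lambda''$ be the product of their values $\lambda$. Empty products are one and empty sums are zero.

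The channels of the upward successors are invertible, and so is their tensor product. The table of $x$ can therefore undo them. That is, for any desired channel $\kappa(x\mid y,z')$, we can choose this table so that summing out the other free nodes of the subtree leaves
\[
R'\cdot\kappa(x\mid y,z')\cdot R''\,e_{\lambda''}(x,z'').
\]
Here $y$ is absent when $x$ is upward. There are four cases.

\emph{$x$ is upward and in $B$.} Then $x$ is a leaf. Give it the law $\pi_\lambda$ with $\lambda<1$ close to $1$, and take $M$ to be the identity.

\emph{$x$ is upward and free.} Take $\kappa=M_{\tau^\circ}(x\mid z')$. Put $\tau_0=1$, and $\tau_j=2^j/\lambda''$ for $j\neq0$. The law is $R\,M_\tau(x\mid z_x)$ with $R=R'R''Z_\tau(z_x)/Z_{\tau^\circ}(z')$, as required.

\emph{$x$ is downward and in $B$.} It has no downward successors. Take $\kappa=N_\lambda(x+z'\mid y)$. This gives the claim with $R=R'\pi_\lambda(z_x)$.

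\emph{$x$ is downward and free.} Its outgoing edge leads to a downward successor, so $\lambda''<1$. The function $R''e_{\lambda''}(x,z'')$ sums to one for every value of $x$. By Fourier inversion, $z''$ has law $\pi_{\lambda''}$ under $R''$. So the channel from $x$ to $z''$ is the invertible channel $N_{\lambda''}$. Choose $\kappa$ so that $z''$ has law $N_\lambda(z'+z''\mid y)$ given $(y,z')$. This gives the required form with
\[
R=R'R''\,\pi_\lambda(z_x)/\pi_{\lambda''}(z'').
\]
To bring $R$ close to $\one_0$, first fix $(R'',\lambda'')$ close to $(\one_0,1)$. Then let $R'\to\one_0$ and $\lambda\to1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:break}}
\label{app:break}
Put $k=|S|$ and $A=S\cup\{a,v\}$. Call a function $h$ \emph{stationary} at $\theta$ if the gradient of $\tilde\theta\mapsto\EE_{\tilde\theta}h$ vanishes at $\theta$.

Suppose $\VV_U(D)$ is $(w,c)$-invariant, and let $\xi(\theta)$ be the functional $h\mapsto\EE_\theta[\varphi(c)\partial_wh]$. The map $(\theta,t)\mapsto\mu_U(\theta)+t\xi(\theta)$ takes values in $\VV_U(D)$. Its Jacobian therefore has rank at most $\dim\VV_U(D)$. At generic $\theta$, the Jacobian of $\mu_U$ already has this rank, so its image contains $\xi(\theta)$. Hence $\xi(\theta)$ kills every stationary function in $L_r(U)$. The same holds for $(w,\emptyset)$, with $\varphi$ constant. To refute invariance, it thus suffices to find $\varphi,\psi$, a generic $\theta$, and
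\begin{equation}
\label{eq:goal}
\text{a stationary }h\in L_r(A)\text{ with }\EE_\theta[\varphi(c)\partial_wh]\neq0.
\end{equation}

\textbf{Step 1: Stationary functions.} Let $\theta'$ collect the tables of $\An(S\cup\{a\})$. It does not include the entries $\beta(s)=P(v=1\mid s)$. Call $\eta\in F(S\cup\{a\})$ \emph{centered} if $\sum_aP_{\theta'}(s,a)\eta(s,a)=0$ for all $s$. For such $\eta$, put $h=\eta\cdot(\hat v-\beta)$. At any other parameter $\tilde\theta$,
\[
\EE_{\tilde\theta}h=\sum_s\Big(\sum_aP_{\tilde\theta}(s,a)\eta(s,a)\Big)\big(\tilde\beta(s)-\beta(s)\big).
\]
Both factors vanish at $\theta$, so $h$ is stationary.

Write $J(\eta,\beta)$ for the expectation in \eqref{eq:goal}. Parts 1 and 2 give three cases. In each, we define a function $\ell$ of at most one variable of $S$, and a functional $\omega$ that does not involve $\beta$.
\begin{itemize}
\item[(I)] For $(v,a)$, take $\psi=\one_1-\one_0$, and choose $\varphi$ later. Then $J=\EE[\varphi(a)\eta]$. Put $\ell=0$ and $\omega(\eta)=\EE[\varphi(a)\eta]$.
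\item[(II)] For $(a,v)$, take $\varphi(v)=\hat v$, and choose $\psi$ later. Then $J=\EE[\beta(1-\beta)\partial_a\eta]$. Put $\ell=1$ and $\omega(\eta)=-\EE[\partial_a\eta]$.
\item[(III)] For $(w,\emptyset)$, take $\varphi=1$ and $\psi=\one_1-\one_0$. Let a superscript $j$ mean that $w$ is set to $j$. Then $J=\EE[\eta^1(\beta-\beta^1)-\eta^0(\beta-\beta^0)]$. Put $\ell=\hat w$ and $\omega(\eta)=\EE[\eta^1(\hat w-1)-\eta^0\hat w]$.
\end{itemize}
In each case $J(\eta,\beta+t\ell)$ is a polynomial in $t$. The number $\omega(\eta)$ is its coefficient of $t^0$, $t^2$ and $t^1$, respectively.

\textbf{Step 2: A centered function of low degree.} Let $\GG(\theta')$ be the space of centered functions in $L_{r-1}(S\cup\{a\})$. We show that $\omega$ is nonzero on $\GG(\theta')$ for some generic $\theta'$.

Take $B$ and a parameter point from Lemma~\ref{lem:sum}. Put $z=\sum_{b\in B}s_b$, and $\chi_u=\zeta^{\langle u,s_B\rangle}$ for $u\in\ZZ_q^B$. Since $M_\tau$ is invertible, there are functions $f_j(a)$ with $\sum_af_j(a)M_\tau(a\mid z)=\zeta^{jz}$ for all $z\in\ZZ_q$. Consider the map
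\begin{equation}
\label{eq:center}
L_{r-1}(B\cup\{a\})\to F(B),\qquad\eta\mapsto\sum_aP(s_B,a)\eta(s_B,a).
\end{equation}
If $u$ has at most $r-2$ nonzero entries, this map sends $\chi_uf_j$ to $R\chi_{u+(j,\dots,j)}$. Every vector in $\ZZ_q^B$ takes some value $j$ at least $|B|/q$ times. By (A1), it therefore has the form $u+(j,\dots,j)$ with such a $u$. So \eqref{eq:center} is onto. (For $q=2$ this is the degree-halving argument of Smolensky~\cite{smolensky}.)

Now let $u$ equal $-1$ on $\lfloor|B|/2\rfloor$ coordinates and $0$ on the others. Put
\[
\eta_0=\chi_u\cdot\big(f_1(a)-\zeta^z\big).
\]
Each of its two terms involves at most $\lfloor|B|/2\rfloor+1\leq r-1$ variables, and $\eta_0$ is in the kernel of \eqref{eq:center}. As $(R,\tau)\to(\one_0,\tau^\circ)$, the value $\omega(\eta_0)$ tends in the three cases to
\[
\sum_aM_{\tau^\circ}(a\mid0)\varphi(a)\big(f_1(a)-1\big),\qquad
-\sum_j\psi(j)f_1(j),\qquad
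-\zeta^{u_w}(1-\zeta).
\]
Here $f_1$ is taken at $\tau^\circ$, and in case (III) we use $w\in B$. The function $f_1$ is not constant, and $M_{\tau^\circ}$ has no zero entry. So we can fix $\varphi$ in case (I), and $\psi$ in case (II), to make the limit nonzero. The third limit is nonzero as it stands.

Fix a point from Lemma~\ref{lem:sum} with $\omega(\eta_0)\neq0$. By continuity of kernels, at a nearby generic $\theta'$ the kernel of \eqref{eq:center} contains a function on which $\omega$ is nonzero. By part 1 of Lemma~\ref{lem:sum}, this function belongs to $\GG(\theta')$. We fix this $\theta'$.

\textbf{Step 3: Cancelling the large terms.} For $\eta\in\GG(\theta')$, define
\[
W_0=\{g\in F(S):g\eta\in L_r(S\cup\{a\})\},\qquad
W_1=\{g\in F(S):g\eta\in L_{r-1}(S\cup\{a\})\}.
\]
Their codimensions are at most $t_r(k+1)$ and $t_{r-1}(k+1)$. So (A2) gives $\dim W_0+\dim W_1>q^k$. Note also that $1\in W_1$ and $\ell W_1\subseteq W_0$.

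We choose $\eta$ so that both spaces are balanced. For $X\subseteq\ZZ_q^S$, the dimension of $\{g\in W_i:g|_X=0\}$ is the nullity of a matrix that depends affinely on $\eta$, with rational coefficients. It takes its minimum $\nu_i(X)$ over $\GG(\theta')$ outside a proper algebraic subset. Choose $\eta$ that attains all these minima and has $\omega(\eta)\neq0$.

The space $\GG(\theta')$ has a basis over $\QQ(\theta')$. Writing $\eta$ in this basis with indeterminate coefficients shows that $\nu_i(X)$ is a nullity over a field of rational functions. It is thus the same for all generic $\theta'$. Translating the state labels of $S$ takes a generic $\theta'$ to another generic point, and it preserves each $L_j$. Hence $\nu_i(X)$ is unchanged when $X$ is translated. So is $\rk_{W_i}(X)=\nu_i(\emptyset)-\nu_i(X)$. Therefore $W_0$ and $W_1$ are balanced.

The functional $g\mapsto\omega(g\eta)$ is nonzero at $1\in W_1$. Part 2 of Lemma~\ref{lem:balanced} gives $\beta_0$ and $g\in W_1$ such that $\Psi_{\beta_0}$ is onto, $\beta_0g=0$ and $\omega(g\eta)\neq0$. By Step 1, we can choose $t$ so that $\beta_1=\beta_0+t\ell$ satisfies $J(g\eta,\beta_1)\neq0$. Since
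\[
\Psi_{\beta_1}(g_0,g_1)=\Psi_{\beta_0}(g_0+t\ell g_1,\,g_1),
\]
the map $\Psi_{\beta_1}$ is also onto, and its kernel contains $(-t\ell g,g)$.

Choose $\beta$ near $\beta_1$ so that $(\theta',\beta)$ is generic. By continuity of kernels, there is $g'\in W_1$ with $\beta g'\in W_0$ and $J(g'\eta,\beta)\neq0$. The function $g'\eta$ is centered, and
\[
h=g'\eta\,\hat v-\beta g'\eta\in L_r(A).
\]
Complete $(\theta',\beta)$ to a generic $\theta$. This gives \eqref{eq:goal}, and proves parts 1 and 2.

\textbf{Step 4: Part 3.} Write $\{a,v\}=\{w,p\}$. Take $\theta',\beta,h,\varphi,\psi$ as constructed for the pair $(w,p)$. The function $h$ is stationary for every choice of the remaining parameters, and $\EE[\varphi(c)\partial_wh]$ is a polynomial in them. There is a directed path from $p$ to $c$ whose second node is a common child of $w$ and $p$. Its nodes after $p$ lie outside $\An(A)$. If each of them copies its predecessor, then $c=p$, and the polynomial takes the nonzero value $\EE[\varphi(p)\partial_wh]$. It is therefore nonzero at some generic completion $\theta$. \qed

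\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
We already noted that Markov equivalence implies $r$-marginal equivalence. For the converse, suppose $\VV(D_1)=\VV(D_2)$. We use induction on $n$; the case $n=1$ is trivial.

Let $w$ be a sink of $D_2$, and let $\Pi$ be its parent set in $D_2$. By Lemma~\ref{lem:invariant}, the common variety is $(w,\emptyset)$-invariant, and $(w,c)$-invariant for all $c\in\Pi$. In Claims 1--3, all graphical relations refer to $D_1$.

\textbf{Claim 1.} \emph{Every $c\in\Pi$ is adjacent to $w$.}

One of $c,w$ is a non-descendant of the other. If they were non-adjacent, part 1 of Proposition~\ref{prop:break} would rule out $(w,c)$-invariance.

List the children of $w$ in a topological order as $c_1,\dots,c_m$. Put $Q_i=\Pa(w)\cup\{w,c_1,\dots,c_{i-1}\}$.

\textbf{Claim 2.} \emph{$Q_i\subseteq\Pa(c_i)$ for every $i$.}

Any $a\in Q_i\setminus\Pa(c_i)$ is adjacent to $w$ and is a non-descendant of $c_i$. Part 2 of Proposition~\ref{prop:break}, with $v=c_i$, would rule out $(w,\emptyset)$-invariance.

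Let $j$ be the largest index with $c_j\in\Pi$, or $j=0$ if there is none.

\textbf{Claim 3.} \emph{$Q_i=\Pa(c_i)$ for every $i\leq j$.}

Any $p\in\Pa(c_i)\setminus Q_i$ is non-adjacent to $w$, and $c_i$ is a common child of $p$ and $w$. By Claim 2, $c_j$ is $c_i$ or a child of $c_i$. Part 3 of Proposition~\ref{prop:break} would rule out $(w,c_j)$-invariance.

By Claim 3, we can reverse $w\to c_1,\dots,w\to c_j$ in this order, and each edge is covered when its turn comes. Call the result $D_1'$. It is Markov equivalent to $D_1$. Its in-degree is at most $d$, since a covered reversal exchanges two in-degrees. By Claim 1, every node of $\Pi$ is a parent of $w$ in $D_1'$. In particular, $|\Pi|\leq d$.

\textbf{Claim 4.} \emph{In $D_1'$, the node $w$ has no neighbor outside $\Pi$.}

Let $a$ be such a neighbor, and put $U=\Pi\cup\{a,w\}$. Apply part 1 of Proposition~\ref{prop:break} to $D_2$, with $v=w$. It shows that $\VV_U(D_2)$ is neither $(w,a)$-invariant nor $(a,w)$-invariant. If $a\to w$ in $D_1'$, then $U$ contains no proper descendant of $w$, so $\VV_U(D_1')$ is $(w,a)$-invariant. If $w\to a$, then $U$ contains no proper descendant of $a$, so $\VV_U(D_1')$ is $(a,w)$-invariant. Both cases contradict $\VV_U(D_1')=\VV_U(D_2)$.

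Thus $w$ is a sink with parent set $\Pi$ in both $D_1'$ and $D_2$. Deleting a sink amounts to marginalizing it, so $\VV(D_1'-w)=\VV(D_2-w)$. By induction, these two graphs are Markov equivalent. Restoring $w$ adds the same adjacencies and the same unshielded colliders to both. Theorem~\ref{thm:classical} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
First let $n=d+2$, and write $V=C\cup\{a,b,c\}$ with $|C|=d-1$. Put $S=C\cup\{c\}$. Let $D_b$ consist of a complete DAG on $S$ and two sinks $a,b$, each with parent set $S$. Let $D_c$ be obtained by exchanging $b$ and $c$. Both DAGs have in-degree $d$, and their skeletons differ. Both models contain every positive distribution of the form
\begin{equation}
\label{eq:common}
P(s_C)\,P(a\mid s_C)\,P(b,c\mid s_C).
\end{equation}
We show that at almost every such distribution, the map $\mu$ of $D_b$ is a submersion into the affine space of functionals $m$ with $m(1)=1$. Equivalently, the only stationary functions in $L_r(V)$ are the constants.

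Call $h\in F(V)$ \emph{doubly centered} if it vanishes when $a$ is averaged against $P(a\mid s)$, and also when $b$ is averaged against $P(b\mid s)$. These functions form a space of dimension $q^d(q-1)^2$. They are stationary, by the computation in Step 1 of Section~\ref{app:break}. At a positive point, the map $\theta\mapsto P_\theta$ is an immersion with $q^d(2q-1)-1$ parameters. So the stationary functions form a space of dimension $q^d(q-1)^2+1$, and they are exactly the constants plus the doubly centered functions. It remains to show that a doubly centered $h\in L_r(V)$ is zero.

\textbf{Case (ii).} Every $\eta\in L_{r-1}(C\cup\{a\})$ can be written uniquely as $g_0+\sum_{j\neq0}\one_j(a)g_j$, with $g_0\in L_{r-1}(C)$ and $g_j\in L_{r-2}(C)$. Its conditional mean is $g_0+\sum_{j\neq0}P(a=j\mid s_C)g_j$. Condition (ii) says that $\dim L_{r-1}(C\cup\{a\})\leq q^{d-1}$. By part 1 of Lemma~\ref{lem:balanced}, for almost every table of $a$, only $\eta=0$ has conditional mean zero.

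For fixed $c$, the difference of $h$ between two values of $b$ lies in $L_{r-1}(C\cup\{a\})$ and has conditional mean zero. So $h$ does not depend on $b$. Averaging over $b$ gives $h=0$.

\textbf{Case (i).} Here $h=g(s)(a-\alpha)(b-\beta)$, where $\alpha=P(a=1\mid s_C)$ and $\beta=P(b=1\mid s)$. Take $\alpha$ generic, and define
\[
G_j=\{g\in F(S):g\cdot(a-\alpha)\in L_j(S\cup\{a\})\},\qquad
K_j=\{g\in L_{j-1}(C):\alpha g\in L_j(C)\}.
\]
Expanding in $b$ shows that $h\in L_r(V)$ if and only if $g\in G_{r-1}$ and $\beta g\in G_r$. Expanding in $a$ and $c$ shows that $G_j=K_j\oplus cK_{j-1}$. Translations preserve genericity of $\alpha$, so each $G_j$ is balanced. By part 1 of Lemma~\ref{lem:balanced} and Pascal's rule, $\dim K_j=x_j^+=\max(x_j,0)$, where $x_j=2^{d-1}-t_j(d)$. Hence
\[
\dim G_{r-1}+\dim G_r=x_{r-2}^++2x_{r-1}^++x_r^+.
\]
This sum is at most $2^d$:
\begin{itemize}
\item If $x_{r-2}\geq0$, it equals $2^{d+1}-t_r(d+2)$, which is at most $2^d$ by (i).
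\item If $x_{r-2}<0$, then $d\geq2(r-1)$ by symmetry of the binomial coefficients. So \eqref{eq:quarter} gives $x_{r-1}\leq2^{d-2}$. Also $x_r\leq2^{d-1}$.
\end{itemize}
Apply part 1 of Lemma~\ref{lem:balanced} to $G_r$ and $G_{r-1}$. For almost every $\beta$, it forces $g=0$, and so $h=0$.

\textbf{Conclusion.} The family \eqref{eq:common} is symmetric in $b$ and $c$. So at some positive distribution in it, the marginal maps of $D_b$ and $D_c$ are both submersions. Both varieties are then the whole affine space, so the two DAGs are $r$-marginally equivalent.

In suitable real coordinates, each map is locally a projection onto a common open set $O$ of marginal vectors. By Fubini's theorem, a subset of $O$ with a null preimage is null. A decoder that recovers $D_b$ must therefore return its class almost everywhere on $O$. The same holds for $D_c$, so no decoder recovers both.

For $n>d+2$, add the same isolated nodes to both DAGs. The $r$-marginals are then equivalent to the old $r$-marginals together with the laws of the new nodes, and the argument applies to this pair. \qed

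\end{document}
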